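# Degree-Independent Sample Complexity Bounds for Higher-Order Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many examples are needed to train a higher-order neuron when its degrees and weights are unrestricted. For neurons on $n$ inputs in which each variable occurs at most $k$ times, the known bounds either grow with the degree or have order $(kn)^4$. We prove that this class induces at most $(2mknL)^{O(kn)}$ dichotomies on $m$ points of a cube, except for a fraction $2^{-L}$ of all samples. Hence the probability that a sample is shattered decays doubly exponentially. For inputs known to $B$ bits, and for every input distribution with density at most $2^B$, the role of the VC dimension is taken by a quantity of order at most $kn\log(knB)$, whatever the degree. This is tight when $k$ and $B$ are polynomial in $n$ and $B$ is not too small. For read-once neurons we also obtain a nearly linear bound under every product distribution, with no assumption on precision or density.

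## 1 Introduction

A higher-order neuron is a weighted sum of monomials followed by an activation function. Since there are too many monomials to use them all, a learning algorithm has to select a few of them together with their weights. Schmitt [12] measured the sparseness of such a neuron by the largest number $k$ of monomials containing any one variable. For $n$ inputs and individual degree $d$ he proved that the Vapnik-Chervonenkis (VC) dimension is $O(kn\log(dkn))$. He also gave the lower bounds $\Omega(n\log n)$ and $\Omega(k^{1/\log 3}n)$, and concluded that the degree hardly affects the sample complexity.

The upper bound comes from counting exponents, so it says nothing once they are unrestricted. For a single variable, Karpinski and Werther [7] showed that polynomials with $t$ monomials have VC dimension $\Theta(t)$ regardless of degree. For several variables the best published degree-independent bound we know of is $O(n^2t^4)$ [13], far above the lower bound $nt+1$ of [14]. In terms of $k$ and $n$ the same method gives $O((kn)^4)$. It is the method of Karpinski and Macintyre [6], and the fourth power comes from Khovanskii's estimate for the number of solutions of a sparse system of equations [8]. Much better estimates hold for systems with fixed exponents and random coefficients [2]. In learning, however, both exponents and coefficients are chosen after the sample has been seen.

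In this paper we show that the degree can be removed from the nearly linear bound on all but an extremely small set of samples. The statement holds for all neurons simultaneously, with no bound on the weights and no margin on the output. The exceptional set is so small that the result carries over to very concentrated distributions, and to arbitrary samples after an exponentially small perturbation, in the spirit of smoothed analysis [15]. We do not determine the worst-case VC dimension for exactly specified real inputs. We do show that, if it is not $O(kn\log(kn))$, the points witnessing this must be positioned to superpolynomially many digits.

Section 2 contains the definitions. In Section 3 we prove the main theorem and derive the bound $O(kn\log(knB))$ for inputs of precision $B$ and for densities up to $2^B$. In Section 4 we eliminate the parameter $B$ for read-once neurons with independent inputs. Section 5 supplies the lower bound $\Omega(kn\log n)$, and Section 6 discusses what remains open.

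## 2 Basic Definitions

A *higher-order neuron* on $n$ inputs is a polynomial
$$f=w_1m_1+\dots+w_tm_t,$$
where the $m_j$ are distinct monomials in $x_1,\dots,x_n$ and the weights $w_j$ are nonzero reals. The summands $w_jm_j$ are its *terms*. The neuron is *read-$k$* if every variable occurs in at most $k$ monomials, and *read-once* if $k=1$. Exponents are arbitrary nonnegative integers throughout. We write $N=kn$, so that $t\le N+1$. Every polynomial with at most $k$ monomials is read-$k$.

The neuron assigns to $x$ the label $\mathrm{sign}f(x)$, which is $1$ if $f(x)\ge0$ and $0$ otherwise. For a sample $S=(s_1,\dots,s_m)$ of points in $\mathbb R^n$, let $\Delta(S)$ be the number of *dichotomies*, that is, label vectors, induced on $S$ by all read-$k$ neurons. The sample is *shattered* if $\Delta(S)=2^m$. The *VC dimension* is the largest size of a shattered sample. The class is invariant under scaling of the inputs, so we work in $Q=[-1,1]^n$.

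A sample in $Q$ is *shattered at precision $B$* if every dichotomy is induced by some neuron whose labels do not change when the points are moved within $Q$ by at most $2^{-B}$ in each coordinate. The *VC dimension at precision $B$* is the largest size of such a sample.

Let $\mu_f(x)=\max_j|w_jm_j(x)|$, with $\mu_f=0$ for the zero polynomial. A point $x$ is *$\eta$-critical* for $f$ if
$$|f(x)|<\eta\,\mu_f(x),$$
that is, if the terms almost cancel at $x$.

We use Warren's theorem [17] in the form given in [4]: $M\ge p$ real polynomials of degree at most $D\ge1$ in $p$ variables take at most $(8eDM/p)^p$ sign vectors in $\{-,0,+\}^M$. In particular, $(8eDM)^p$ is an upper bound for every $M\ge1$. The symbol $\log$ denotes the binary logarithm.

## 3 Upper Bounds

The following theorem is our main result.

**Theorem 1** *There is an absolute constant $c$ with the following property. Let $n,k,m,L$ be positive integers, and let $S$ consist of $m$ independent uniform points of $Q$. With probability at least $1-2^{-L}$, the class of all read-$k$ neurons, of all degrees, satisfies*
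$$\Delta(S)\le(2mknL)^{ckn}.$$

The proof uses two lemmas. The first says that a fixed neuron has very few critical points. It is a small-value estimate of the kind known from the Turán-Nazarov inequality [9]. We need a version that is uniform in the exponents, and we prove it directly.

**Lemma 2** *Let $f$ be a read-$k$ neuron and $0<\rho\le1/2$. A uniform point of $Q$ is $\rho^N$-critical for $f$ with probability at most $8N^3\rho$.*

*Proof.* Consider first a function
$$g(u)=1+\sum_{i=1}^r c_ie^{\lambda_iu},$$
where the $\lambda_i$ are distinct nonzero integers and the $c_i$ are nonzero reals. We claim that
$$\mathrm{meas}\{u\in\mathbb R:|g(u)|<\rho^r\}\le2r(r+1)\rho.\tag{1}$$
For $r=0$ the set is empty. For $r\ge1$ the function $h=g-g'/\lambda_r$ has the same form with $r-1$ exponentials. By induction, $|h|\ge\rho^{r-1}$ outside a set of measure at most $2(r-1)r\rho$. Wherever $|g|<\rho^r$ and $|h|\ge\rho^{r-1}$, we have
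$$|g'|=|\lambda_r|\,|g-h|\ge\rho^{r-1}/2.$$
A sum of $r$ real exponentials has at most $r-1$ real zeros, so $g$ is monotone on each of at most $r$ intervals covering $\mathbb R$. On one such interval the points in question have measure at most $2\rho^r/(\rho^{r-1}/2)=4\rho$. Adding $4r\rho$ proves (1).

Now fix a term $w_jm_j$. For $0\le v\le n$ let $f_v$ be the sum of those terms whose exponents of $x_1,\dots,x_v$ agree with those of $m_j$. Thus $f_0=f$ and $f_n=w_jm_j$. We show that, for each $v\ge1$,
$$|f_{v-1}(x)|\ge\rho^k|f_v(x)|\tag{2}$$
fails with probability at most $2k(k+1)\rho$.

Condition on the sign of $x_v$ and on all other coordinates. Then $f_v$ is a constant multiple of a power of $x_v$. If the constant is zero, (2) holds. Otherwise $f_{v-1}/f_v$ is a function of $u=\ln|x_v|$ of the form considered above. It has $r\le k$, since $x_v$ has at most $k+1$ different exponents, counting zero. The density of $u$ is at most $1$, so (1) gives the asserted probability.

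If (2) holds for all $v$ and all $j$, then $|f(x)|\ge\rho^N\mu_f(x)$. The probability that it does not is at most $(N+1)\,n\cdot2k(k+1)\rho\le8N^3\rho$. □

The second lemma counts labelings with the critical points left blank. It regards the exponents as real parameters and applies the counting method of Goldberg and Jerrum [4] to a polynomial approximation. The essential feature is that $\eta$ enters only through its logarithm.

**Lemma 3** *There is an absolute integer $c_1\ge1$ such that the following holds. For any points $s_1,\dots,s_M\in\mathbb R^n$ and any $0<\eta\le1$, there is a set $V\subseteq\{0,1,*\}^M$ with*
$$|V|\le\bigl(2MN\log(2/\eta)\bigr)^{c_1N}$$
*which contains, for every read-$k$ neuron $f$, a vector $\pi$ satisfying for all $i$:*

1. *If $\pi_i\ne*$, then $\pi_i=\mathrm{sign}f(s_i)$.*
2. *If $s_i$ is $(\eta/4)$-critical for $f$, then $\pi_i=*$.*
3. *If $\pi_i=*$, then $s_i$ is $\eta$-critical for $f$.*

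*Proof.* The *type* of a neuron records the number of terms, the signs of the weights, which variables occur in which monomials, and the parities of their exponents. There are at most $2^{N+2}(2N+3)^N$ types. Fix one. A neuron of this type is specified by the vector $\theta$ of its nonzero exponents and the numbers $\ln|w_j|$. This vector has at most $2N+1$ coordinates.

The type determines whether $w_jm_j(s_i)$ is negative, zero or positive. Denote this by $\sigma_{ij}\in\{-1,0,1\}$. If all terms vanish at $s_i$, put $\pi_i=1$; such a point is not critical. For $\sigma_{ij}\neq0$ the quantity
$$\ell_{ij}(\theta)=\ln|w_jm_j(s_i)|$$
is linear in $\theta$.

Put $U=\ln(4(N+1)/\eta)$. Partition the parameter space according to the signs of the at most $2M(N+1)^2$ affine functions
$$\ell_{ij}-\ell_{ij'},\qquad \ell_{ij}-\ell_{ij'}+U.$$
By Warren's theorem there are $(2MN)^{O(N)}$ parts. On each part and for each remaining $i$, we can fix the index $h(i)$ of a term of largest absolute value. The set
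$$A_i=\{j:\sigma_{ij}\ne0,\ \ell_{ij}-\ell_{ih(i)}\ge-U\}$$
is then fixed as well.

Let $D=\lceil e^2U\rceil$, and let $E$ be the Taylor polynomial of the exponential function at $0$ of degree $D-1$. On $[-U,0]$ its error is at most $U^D/D!\le(eU/D)^D\le e^{-U}$. Define
$$P_i(\theta)=\sum_{j\in A_i}\sigma_{ij}\,E\bigl(\ell_{ij}(\theta)-\ell_{ih(i)}(\theta)\bigr).$$
In $f(s_i)/\mu_f(s_i)$, each term with index in $A_i$ is approximated to within $e^{-U}$, and each other term has absolute value below $e^{-U}$. Hence
$$\left|P_i(\theta)-\frac{f(s_i)}{\mu_f(s_i)}\right|\le(N+1)e^{-U}=\frac\eta4.$$
Set $\pi_i=1$ if $P_i(\theta)\ge\eta/2$, set $\pi_i=0$ if $P_i(\theta)\le-\eta/2$, and set $\pi_i=*$ otherwise. The three properties follow from the last inequality.

On each part, $\pi$ is determined by the signs of at most $2M$ polynomials $P_i\pm\eta/2$ of degree less than $D$. It therefore takes at most $(16eDM)^{2N+1}$ values. Multiplying by the numbers of parts and types gives the bound. □

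Lemma 2 concerns one neuron, whereas a neuron chosen after the sample can make sample points critical on purpose. We now show that it can do so for only $O(N)$ of them. We use the symmetrization of Vapnik and Chervonenkis (see [16]) with a second sample that is exponentially larger than the first. Its size will affect the final bound only through $\eta$.

*Proof of Theorem 1.* Put
$$K=2mN\,2^L,\qquad M=mK,\qquad \rho=\frac1{16N^3M},\qquad \eta=\rho^N,\qquad s=4c_1N+1.$$
Since $m,N\le K/4$, we have $1/\rho\le K^5$ and
$$\log(2/\eta)\le1+5N\log K\le K^2.\tag{3}$$
Also $2MN\le K^2$. So for any $M$ points, Lemma 3 yields a set $V$ of size at most $K^{4c_1N}=K^{s-1}$.

Let $\mathcal A$ be the event that some neuron has at least $s$ points of $S$ that are $(\eta/4)$-critical. Criticality is a strict inequality, so it suffices here to consider the countably many neurons with rational weights.

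Extend $S$ by $M-m$ further independent uniform points. Let $\mathcal B$ be the event that, for some such neuron, at least $s$ of the first $m$ points are $(\eta/4)$-critical and none of the remaining points is $\eta$-critical. Given $S\in\mathcal A$, fix a neuron witnessing this. By Lemma 2, the probability that one of the new points is $\eta$-critical for it is at most $8N^3\rho M=1/2$. Thus $\Pr(\mathcal B)\ge\Pr(\mathcal A)/2$.

The $M$ points are exchangeable. To bound $\Pr(\mathcal B)$, we may therefore fix them, choose $V$, and then put the points in random order. If $\mathcal B$ occurs, properties 2 and 3 show that some $\pi\in V$ has at least $s$ stars, all of which land in the first $m$ positions. For a given $\pi$ this has probability at most $(m/M)^s=K^{-s}$. Consequently,
$$\Pr(\mathcal A)\le2\,|V|\,K^{-s}\le2/K\le2^{-L}.$$

Suppose that $\mathcal A$ does not occur. Apply Lemma 3 to $S$ alone, with $\eta/4$ in place of $\eta$. By property 3, the vector belonging to any neuron has fewer than $s$ stars. By property 1, its dichotomy is obtained by filling in these stars. Hence
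$$\Delta(S)\le2^s\bigl(2mN\log(8/\eta)\bigr)^{c_1N}.$$
The first inequality in (3) gives $\log(8/\eta)\le3+5N(L+\log(2mN))$. So the right-hand side is at most $(2mNL)^{cN}$ for an absolute constant $c$. □

In particular, $m$ random points are shattered with probability at most $2^{-L}$ for every positive integer $L<2^{m/(cN)}/(2mN)$. This doubly exponential decay gives a statement that involves no randomness.

**Corollary 4** *For every integer $B\ge2$, the class of read-$k$ neurons of arbitrary degree has VC dimension $O(kn\log(knB))$ at precision $B$. For polynomials with at most $t$ monomials the bound is $O(nt\log(ntB))$.*

*Proof.* If $m$ points are shattered at precision $B$, then every sample obtained by the permitted displacements is shattered. These samples have probability at least $2^{-(B+1)mn}$. Theorem 1 with $L=(B+1)mn+1$ therefore gives $2^m\le(2mNL)^{cN}$, whence $m=O(N\log(NB))$. For the second assertion take $k=t$. □

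Since $f(x)-y$ is a read-$k$ neuron on $n+1$ inputs, the same bound holds for the pseudo dimension when the thresholds $y$ are treated as further inputs of precision $B$.

We next consider learning with the ordinary classification error and the full class of neurons.

**Corollary 5** *Let $B\ge2$ be an integer and $0<\varepsilon,\delta<1$. Consider any distribution on $Q\times\{0,1\}$ whose input marginal has density at most $2^B$ with respect to the uniform distribution. Then*
$$m=O\!\left(\frac{kn\log(knB/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)$$
*examples suffice to ensure, with probability at least $1-\delta$, that training error and true error differ by at most $\varepsilon$ for all read-$k$ neurons of all degrees.*

*Proof.* A sample $S$ of $2m$ inputs has density at most $2^{2mB}$, and always $\Delta(S)\le2^{2m}$. Theorem 1 with $L=2m(B+1)$ gives
$$\mathbb E\,\Delta(S)\le(4mNL)^{cN}+1.$$
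For $m\ge2/\varepsilon^2$, the Vapnik-Chervonenkis inequality bounds the probability of a deviation greater than $\varepsilon$ by $4\,\mathbb E\Delta(S)\,e^{-\varepsilon^2m/8}$ [16, Chapter 4]. Solving for $m$ gives the claim. □

The coordinates may be arbitrarily dependent here. Moreover, every distribution satisfies the hypothesis with $B=O(nb)$ once uniform noise of size $2^{-b}$, $b\ge1$, is added to each coordinate and the cube is rescaled.

## 4 Upper Bounds for Independent Inputs

The preceding results do not cover distributions with atoms, or with structure at arbitrarily small scales. For read-once neurons with independent inputs we can allow both.

**Theorem 6** *For every product distribution on $\mathbb R^n$ and every $0<\varepsilon<1$ there is a class $\mathcal G$ of VC dimension $O(\varepsilon^{-9}n\log^4(2n/\varepsilon))$ such that every read-once neuron, of any degree, agrees with some member of $\mathcal G$ with probability at least $1-\varepsilon$.*

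The class $\mathcal G$ will see only a coarse quantization of each input. The difficulty is to prevent the quantization errors of the $n$ inputs from adding up. Call an exchangeable pair $(X,X')$ of real random variables *$\beta$-close* if
$$\Pr(X\in H,\ X'\notin H)\le\beta\Pr(X\in H)$$
for every open or closed half-line $H$. Monotone maps preserve this property. The next lemma shows that sums nearly preserve it.

Its second step is Peres's argument for the noise stability of threshold functions [11], which was transferred to product spaces in [1]. We combine it with the estimate for sets of small measure used by Kane [5].

**Lemma 7** *There is an absolute constant $C\ge1$ with the following property. Let $(X_i,X_i')$ be finitely many independent $\beta$-close pairs, $0<\beta\le1$, and put $Z=\sum X_i$ and $Z'=\sum X_i'$. If $H$ is a half-line and $p=\Pr(Z\in H)>0$, then*
$$\Pr(Z\in H,\ Z'\notin H)\le C\beta^{1/3}p\sqrt{\ln(e/p)}.$$

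*Proof.* First, every bounded monotone function $\psi$ satisfies
$$\mathbb E\bigl(\psi(X_i)-\psi(X_i')\bigr)^2\le4\beta\operatorname{Var}\psi(X_i).\tag{4}$$
To see this, assume that $\psi(X_i)$ has mean zero. With subscripts denoting positive and negative parts,
$$(a-b)^2\le2|a_+^2-b_+^2|+2|a_-^2-b_-^2|.$$
The nontrivial superlevel sets of $\psi_\pm^2$ are half-lines. Integration over the levels gives
$$\mathbb E|\psi_\pm^2(X_i)-\psi_\pm^2(X_i')|\le2\beta\,\mathbb E\psi_\pm^2(X_i),$$
and (4) follows.

Second, let $g(X)$ be the indicator of $Z\in H$, and put $R=\lceil\beta^{-2/3}\rceil$. Obtain $\widetilde X$ from $X$ by resampling each coordinate independently with probability $1/R$. We claim that
$$\nu:=\Pr\bigl(g(X)\ne g(\widetilde X)\bigr)\le 2p\sqrt{2\ln(e/p)/R}.\tag{5}$$
Take independent copies $Y^+,Y^-$ of $X$, and assign the coordinates independently and uniformly to $R$ blocks. For $\sigma\in\{\pm1\}^R$, form the point that uses $Y^{\sigma_b}$ on block $b$, and let $G(\sigma)$ be the value of $g$ there. A random edge of this cube gives a pair distributed as $(X,\widetilde X)$.

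For fixed copies and blocks, $G$ is a linear threshold function, so we may assume it increasing. If its mean is $\alpha$, the fraction of edges on which it changes is
$$\frac2R\,\mathbb E_\sigma\Bigl[G(\sigma)\sum_b\sigma_b\Bigr]\le2\alpha\sqrt{2\ln(e/\alpha)/R}.$$
The inequality follows from $\mathbb E e^{\lambda\sum\sigma_b}\le e^{\lambda^2R/2}$ and Jensen's inequality on the event $G=1$. Since $\mathbb E\alpha=p$ and the right-hand side is concave in $\alpha$, we obtain (5).

Third, put $h(X)=\mathbb E[g(\widetilde X)\mid X]$. This function is monotone in each coordinate. In terms of the orthogonal decomposition $g=\sum_Ag_A$ over sets of coordinates [10, Chapter 8], we have $h=\sum_A(1-1/R)^{|A|}g_A$. Therefore
$$\|g-h\|_2^2\le\langle g,g-h\rangle=\nu/2,$$
$$\sum_i\mathbb E\operatorname{Var}_ih=\sum_A|A|(1-1/R)^{2|A|}\|g_A\|_2^2\le Rp,$$
where $\operatorname{Var}_i$ is the variance in coordinate $i$.

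Let $T_i$ be the Markov operator that replaces $X_i$ by $X_i'$. These operators are commuting self-adjoint contractions. Since $1-\prod\lambda_i\le\sum(1-\lambda_i)$ for $\lambda_i\in[-1,1]$, we have $I-\prod T_i\le\sum(I-T_i)$. Together with (4), this gives
$$\mathbb E\bigl(h(X)-h(X')\bigr)^2\le4\beta Rp.$$
Hence $\mathbb E(g(X)-g(X'))^2\le3(\nu+4\beta Rp)$. The lemma follows from (5) and the choice of $R$. □

*Proof of Theorem 6.* Put
$$\tau=\frac{\varepsilon}{12n},\qquad \beta'=\Bigl(\frac{\varepsilon}{4C}\Bigr)^3,\qquad \beta=\Bigl(\frac{\beta'}{C\sqrt{\ln(e/\tau)}}\Bigr)^3.$$
Choose levels $\tau=\alpha_0<\dots<\alpha_J=1-\tau$ with
$$\alpha_{j+1}-\alpha_j\le\beta\min(\alpha_j,1-\alpha_{j+1}).$$
Geometric spacing from both ends achieves this with $J=O(\beta^{-1}\log(1/\tau))$.

For each input, partition $\mathbb R$ into *cells* as follows. The point $0$ is a cell. Each open half-axis of positive probability is cut at the $\alpha_j$-quantiles of the conditional distribution on it, and each cut point is a cell of its own. The two *outer* cells of a half-axis have conditional probability at most $\tau$ each. Every input has at most $q=O(\varepsilon^{-9}\log^{5/2}(2n/\varepsilon))$ cells.

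Let $X$ be a random input, and obtain $X'$ by resampling every coordinate within its cell. Fix a read-once neuron $f$. We claim that
$$\Pr\bigl(\mathrm{sign}f(X)\ne\mathrm{sign}f(X')\bigr)\le\varepsilon.\tag{6}$$

Modify $X'$ by leaving coordinates in outer cells unchanged. This alters it with probability at most $2n\tau$. Condition on which inputs are negative, zero and positive. A half-line splits at most one cell. If this cell lies between the quantiles for $\alpha_j$ and $\alpha_{j+1}$, it has probability at most $\alpha_{j+1}-\alpha_j$, while the half-line has probability at least $\min(\alpha_j,1-\alpha_{j+1})$. The pairs $(X_v,X_v')$ are thus independent and $\beta$-close.

Under the conditioning, each nonconstant term of $f$ either vanishes or is a monotone function of a sum $Z=\sum_va_v\ln|X_v|$. Different terms involve disjoint sets of variables. For each such sum let $I$ be the closed interval between its $\tau$-quantile and its $(1-\tau)$-quantile. Replace the corresponding sum $Z'$ by $Z$ unless both lie in $I$. This preserves exchangeability, and it alters one of the sums with probability at most $4n\tau$ in total.

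A half-line that separates the modified pair must meet $I$, so it has probability at least $\tau$. By Lemma 7 the modified pair is $\beta'$-close, and so is the resulting pair of terms. These pairs of terms are independent. A second application of Lemma 7 shows that the signs of their sums differ with probability at most $2C(\beta')^{1/3}=\varepsilon/2$. The two modifications contribute at most $6n\tau=\varepsilon/2$. This proves (6).

Now draw one representative for every cell of positive probability, independently, from the distribution on that cell. Replacing each $X_v$ by its representative produces a pair distributed as the original $(X,X')$. So (6) holds for some fixed choice of representatives. The neuron evaluated at these representatives has the form
$$\mathrm{sign}\Bigl(w_0+\sum_jw_j\prod_{v\in A_j}y_{v,\mathrm{cell}(x_v)}\Bigr),$$
with disjoint nonempty sets $A_j$ and real numbers $w_j$ and $y_{v,\mathrm{cell}}$.

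Let $\mathcal G$ consist of all functions of this form. There are at most $(n+1)^n$ choices of the sets. For each choice and each $x$, the expression is a polynomial of degree at most $n+1$ in $O(nq)$ parameters. Warren's theorem gives VC dimension $O(nq\log(2n))$. □

Minimizing the training error over $\mathcal G$ gives the following consequence.

**Corollary 8** *Suppose that the inputs are independent with arbitrary known marginals, and that the labels are arbitrary. Then $O\bigl(\varepsilon^{-11}n\log^4(2n/\varepsilon)+\varepsilon^{-2}\log(1/\delta)\bigr)$ examples suffice to find, with probability at least $1-\delta$, a classifier whose error exceeds that of every read-once neuron by at most $\varepsilon$.*

## 5 Lower Bounds

We show that the bounds of Section 3 have the right order. The construction combines $k$ copies of a variant of Schmitt's read-once construction [12], and uses high powers to select one copy.

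**Theorem 9** *Let $p,l,k\ge1$ and $n\ge p+2^{l+1}+1$. There is a set of $kpl$ points of $Q$ that is shattered by read-$k$ neurons at precision $O(\log(kn))$.*

*Proof.* We use variables $x_1,\dots,x_p$, a variable $z$, and variables $y_J,z_J$ for the subsets $J\subseteq\{1,\dots,l\}$. For $1\le a\le p$, $1\le b\le l$ and $1\le i\le k$, define the point $(a,b,i)$ as follows.

- The variable $x_a$ is $0$, and the other $x$-variables are $1$.
- The variable $y_J$ is $1$ if $b\in J$, and $0$ otherwise.
- The variable $z$ and all $z_J$ equal $e^{i/k-1}$.

Any remaining variables are $0$. Given a dichotomy, let $J_i(a)$ be the set of those $b$ for which $(a,b,i)$ has label $1$. Put $D=2k\lceil\ln(16kn)\rceil$ and
$$f=\sum_{j=1}^ke^{Dj-Dj^2/(2k)}\Biggl(\Bigl(2^{l-1}-\frac12\Bigr)z^{jD}-\sum_Jz_J^{jD}\,y_J\prod_{a':\,J_j(a')=J}x_{a'}\Biggr).$$
Each variable occurs at most once for each $j$, so $f$ is read-$k$.

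Evaluate $e^{-Di^2/(2k)}f$ at $(a,b,i)$. Exactly $2^{l-1}$ sets $J$ contain $b$, and $x_a=0$ removes the term with $J=J_j(a)$. So the $j$-th summand equals
$$\pm\tfrac12e^{-D(i-j)^2/(2k)},$$
with the plus sign exactly when $b\in J_j(a)$. For $j\ne i$ the exponential factor is at most $1/(16kn)$.

Now move the point within $Q$ by at most $\gamma=1/(100kDn)$ in each coordinate. Each power $z^{jD}$ or $z_J^{jD}$ changes by a relative amount of at most $6kD\gamma=0.06/n$. The coefficients within one bracket have absolute sum at most $n$. Hence the summands with $j\ne i$ together have absolute value at most $1.06/16<0.07$. The summand with $j=i$ changes by at most $0.06+n\gamma\le0.07$. The point therefore keeps its prescribed label. □

Taking $p$ and $2^l$ proportional to $n$, and using Corollary 4, we obtain the exact order.

**Corollary 10** *There is an absolute constant $c_2$ such that, for $n\ge10$ and $B\ge c_2\log(kn)$, read-$k$ neurons of arbitrary degree have VC dimension $\Omega(kn\log n)$ at precision $B$. If in addition $k$ and $B$ are bounded by polynomials in $n$, this dimension is $\Theta(kn\log n)$.*

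Any mixture of the uniform distributions on the boxes around the points of Theorem 9 has density at most $(kn)^{O(n)}$. The standard lower bound for learning [3] applies to these mixtures. Thus Corollary 5 is also tight, for small fixed $\varepsilon$ and $\delta$, when $k$ and $B$ are polynomial in $n$ and $B$ exceeds a suitable multiple of $n\log(kn)$.

## 6 Conclusions

For inputs of polynomially many bits of precision, and for densities up to $2^{\mathrm{poly}(kn)}$, sparse higher-order neurons of unlimited degree generalize from $O(kn\log(kn))$ examples at fixed accuracy. This is the bound previously available for polynomially bounded degree, and in these settings it replaces $O((kn)^4)$. It holds uniformly over the class, so a learning algorithm need not restrict exponents or weights in order to benefit from it. For read-once neurons with independent inputs, a nearly linear bound holds without any regularity of the marginals.

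Two questions are left open. The first is whether Theorem 6 extends to $k>1$, where a neuron is no longer monotone in each variable on an orthant. The second is whether the exceptional samples in Theorem 1 exist at all, that is, whether the worst-case VC dimension is nearly linear as well. By Corollary 4, shattering $\lambda kn$ points with $\lambda$ much larger than $\log(kn)$ would require inputs specified to $2^{\Omega(\lambda)}$ bits.
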